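# SAMPLE, NOISE AND DEGREE EXPONENTS FOR GAUSSIAN MULTI-INDEX PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ be standard Gaussian in $\mathbb R^D$ and $Y=f(U^\top X)+D^aG$. Here $U$ has a fixed number $r$ of unknown orthonormal columns, $G$ is standard Gaussian noise, and $f$ is any fixed centered link of polynomial growth. For $D^b$ samples and a budget exponent $0\le\delta<1$, we define a risk $\mathcal R_f(a,b,\delta)$ from the Hermite supports of the powers of $f$. It is a staircase in $b$ with at most $r$ jumps. Away from the jumps, one algorithm reaches this risk, to any fixed accuracy, with cost $\exp(O(D^\delta\log D))$. It receives the noise level and a large enough constant, but not the link. No sum of functions of at most $D^{\delta}$ labels each does asymptotically better, even with unrestricted processing of the design. For bounded links, this lower bound covers every $a\ge0$ and $\delta$. For growth degree $p$ it needs $\delta<2a/(p+1)$, which includes the polynomial budget $\delta=0$ for every $a>0$. The formula contains the known exponents for noisy polynomial single-index links and, for bounded links at constant noise, the generative leap. It also shows that a direction which cannot be learned can lower the sample exponent of another direction.

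## 1 INTRODUCTION

We give a formula for the low-degree learning curve of a Gaussian multi-index model under growing noise, and an algorithm that attains it without knowing the link. The observations are

$$X_i\sim\mathcal N(0,I_D),\qquad Y_i=f(U^\top X_i)+sG_i,\qquad U^\top U=I_r,\qquad s=D^a,\qquad N=\lfloor D^b\rfloor. \tag{1}$$

The $N$ rows and standard Gaussian noises are independent, and the target is $f(U^\top x)$ at a fresh Gaussian $x$. The integer $r$, the exponents $a\ge0$ and $b>0$, and the measurable link $f$ stay fixed as $D\to\infty$. Throughout, $\mathbb Ef(Z)=0$ for $Z\sim\mathcal N(0,I_r)$, and $|f(z)|\le C(1+\|z\|)^p$.

At constant noise, optimal algorithms recover a subspace, condition on it, and look for the next one. Growing noise changes this picture. With $h_j$ the normalized Hermite polynomials, consider

$$f(z_1,z_2)=h_3(z_2)+h_5(z_1)+h_6(z_1)+z_2h_7(z_1). \tag{2}$$

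At $s=D^{1/4}$, the cubic $h_3(z_2)$ on its own has low-degree sample exponent $2$. Inside (2), it is predictable in polynomial time above exponent $11/6$. The saving comes from the direction $z_1$. Yet low-degree predictors cannot learn any term containing $z_1$ below exponent $15/8$. An estimate of that direction with vanishing overlap is enough to start learning the other.

The formula must therefore track a vanishing overlap for every direction. It optimizes over orthonormal bases of $\mathbb R^r$, with an overlap exponent attached to each basis vector. The computational budget only sets the range of those exponents.

### 1.1 Earlier bounds and what is added

Our starting point is Anonymous (2027). That paper finds the exponent for $r=1$, polynomial links of Hermite rank at least three, and $a>0$. Its lower bound concerns polynomials in the labels with arbitrary design coefficients, and its general upper bound receives the link. It identifies a branch on which a weak linear pilot is contracted with a tensor. We treat any fixed $r$, nonpolynomial links, arbitrary label transformations and subexponential budgets, without supplying the link. We borrow its use of label powers and of products of independent Gram matrices.

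For a fixed channel, Damian et al. (2024) obtain the single-index exponent, and Damian et al. (2025) obtain the multi-index exponent $\max\{1,k^\star/2\}$ from the generative leap $k^\star$. The latter lower bound concerns detection. Latourelle-Vigeant and Misiakiewicz (2026) develop a harmonic theory for spherically symmetric inputs. Detection cannot settle (1), because it can succeed well before prediction (Anonymous, 2027, Section 3). Troiani et al. (2024) and Defilippis et al. (2026) study message passing with $N$ proportional to $D$, the latter at high noise.

Schramm and Wein (2022) introduced the cumulant method for low-degree estimation. Recent work reaches growing degrees in Gaussian additive models (Tsirkas et al., 2026; Li, 2026; Fu et al., 2026). Our proof uses no cumulants. As in Li (2026), we first reveal what efficient estimators can already learn. We do so by the iterative Gaussian conditioning of Bolthausen (2014) and Celentano et al. (2020). Coordinate degree appears in Hopkins (2018), and Kunisky (2024) compares it with Gaussian models for testing.

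The tradeoff between time and signal strength for a single Gaussian tensor is known (Bhattiprolu et al., 2017; Wein et al., 2019; Kunisky et al., 2019). Like Bhattiprolu et al. and Hastings (2020), we work on symmetric tensor powers. Our version needs only a second-moment bound on the noise, so it applies to empirical Hermite tensors.

## 2 Prediction classes and main result

Let $\mathcal C_L$ consist of the predictors

$$\widehat f(x)=\sum_{I\subseteq[N],\ |I|\le L}g_I\big(X_1,\dots,X_N,\,x,\,\omega,\,(Y_i)_{i\in I}\big), \tag{3}$$

where $\omega$ is an independent seed. The measurable functions $g_I$ may depend on $f$ and $s$, but not on $U$. This class contains every degree-$L$ polynomial in the labels with arbitrary design and query coefficients. Write $\operatorname{Risk}(\widehat f)=\sup_U\mathbb E_U(\widehat f(x)-f(U^\top x))^2$.

For an orthogonal $r\times r$ matrix $O$ with columns $O_i$, an integer $m\ge1$ and a multiindex $\alpha$, put

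$$c_{m,\alpha}(O)=\mathbb E[f(OZ)^mh_\alpha(Z)],\qquad h_\alpha(z)=\prod_ih_{\alpha_i}(z_i).$$

These coefficients are continuous in $O$. Fix $0\le\delta<1$ and set $\theta=(1-\delta)/2$. A *profile* is a pair $(O,\tau)$ with $\tau\in[0,\theta]^r$. Its *height* and *known subspace* are

$$\beta(O,\tau)=\inf\Big\{1+2ma+\langle\alpha,\tau\rangle-2\max_{i:\alpha_i>0}\tau_i\ :\ c_{m,\alpha}(O)\ne0,\ \langle\alpha,\tau\rangle>0\Big\}, \tag{4}$$

$$S(O,\tau)=\operatorname{span}\{O_i:\tau_i=0\},$$

with $\inf\varnothing=\infty$. For a subspace $S$, let $V(S)=\mathbb E\operatorname{Var}(f(Z)\mid P_SZ)$. Define

$$\mathcal R(b)=\mathcal R_f(a,b,\delta)=\sup\{V(S(O,\tau)):\beta(O,\tau)>b\}. \tag{5}$$

To interpret (4), suppose direction $l$ is known to squared overlap $D^{-\tau_l}$ for each $l$. Use these estimates to contract all legs of the $(m,\alpha)$ moment except one leg in direction $i$. The resulting estimate of direction $i$ has signal-to-noise ratio $D^{b-1-2ma-\langle\alpha,\tau\rangle+\tau_i}$. The height is the sample exponent beyond which some such contraction exceeds $D^{-\tau_i}$.

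**Proposition 2.1.** *The profiles of height greater than $b$ have a smallest known subspace $S_b$. It increases with $b$, and $\mathcal R(b)=V(S_b)$. In particular, $\mathcal R$ is a nonincreasing step function with at most $r$ jumps.*

**Theorem 2.2.** *Fix the model (1), $0\le\delta<1$ and $\varepsilon>0$.*

*(a) Suppose that $f$ is bounded, or that $\delta<2a/(p+1)$. There is $c>0$ such that, for all large $D$ and all $L\le D^{\delta+c}$, every $\widehat f\in\mathcal C_L$ satisfies*

$$\operatorname{Risk}(\widehat f)\ge\mathcal R(b)-\varepsilon.$$

*(b) The algorithm of Appendix B receives the data, $s$, $L=\lceil D^\delta\rceil$ and an integer $J$. For every fixed $J\ge J_0(f,a,b,\delta,\varepsilon)$ and all large $D$, its output satisfies*

$$\operatorname{Risk}(\widehat f)\le\mathcal R(b-)+\varepsilon,$$

*where $\mathcal R(b-)$ is the left limit. It uses $D^{O(L)}$ real-arithmetic operations and $D\times D$ eigendecompositions. At $\delta=0$ this cost is polynomial.*

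The two bounds agree at all but at most $r$ values of $b$. For $f\ne0$, the exponent for vanishing risk is

$$B_f(a,\delta)=\sup\{\beta(O,\tau):V(S(O,\tau))>0\}. \tag{6}$$

### 2.1 Proof structure

Appendix A proves the lower bound in three steps.

1. Every predictor in $\mathcal C_L$ is dominated by a degree-$L$ polynomial of a family of Gaussian spiked tensors. This removes both the design processing and the label transformations.
2. A constant number of rounds of conditioning removes the linear part of the signal. A profile of height greater than $b$ keeps the revealed overlaps small. What remains is undetectable at degree $L$.
3. An undetectable signal cannot be estimated at the same degree. We see this by expanding the estimator's mean at the sum of two independent signals, once about each signal.

The algorithm in Appendix B keeps a subspace $W\subseteq\mathbb R^D$. Each round contracts every low-order label moment against $W$ and adds the directions it finds. A determinant potential grows by a multiple of $\log D$ unless every contraction is too weak. Any limit of such stalled states is a profile of height at least $b$. Appendix C proves Proposition 2.1.

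### 2.2 One index

For $r=1$, let $m_j$ be the least $m\ge1$ with $\mathbb E[f(Z)^mh_j(Z)]\ne0$. Then (6) reads

$$B_f(a,\delta)=\sup_{0<t\le\theta}\ \inf_{j\ge1:\ m_j<\infty}\{1+2m_ja+(j-2)t\}.$$

Orders above the Hermite rank never lower the infimum. At $\delta=0$, the minimax theorem turns this into

$$\min_w\Big[2a\sum_jw_jm_j+\max\Big\{1,\sum_jw_j\,j/2\Big\}\Big]$$

over probability vectors $w$. For polynomial links of rank at least three, the proof of Lemma Q.2 in Anonymous (2027) evaluates this minimum as the exponent of that paper.

### 2.3 Constant noise

**Corollary 2.3.** *Let $f$ be bounded, with $V(S)>0$ for every proper subspace $S$. Let $k^\star$ be the generative leap of the channel $f(Z)+G$. Then*

$$B_f(0,\delta)=1+\tfrac12(k^\star-2)_+(1-\delta).$$

*Proof.* For a proper subspace $S$, let $k(S)$ be the least positive order in $S^\perp$ of a nonzero $c_{m,\alpha}$, in a basis adapted to $S$. By the series (12) below, this is the leap of $S$ defined by Damian et al. (2025). Their $k^\star$ is the maximum of $k(S_i)$ along a flag, in which $S_{i+1}$ adds the directions of the order-$k(S_i)$ tensor. Any proper $S$ has an index $i$ with $S_i\subseteq S$ and $S_{i+1}\not\subseteq S$. That tensor then has a leg in $S^\perp$, so $k(S)\le k(S_i)$. Hence $k^\star=\max_Sk(S)$.

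A profile with known subspace $S$ has height at most $1+(k(S)-2)_+\theta$. Taking $\tau=t$ on $S^\perp$ gives height $1+(k(S)-2)t$. Let $t=\theta$ or $t\downarrow0$. □

For these channels, the generative leap therefore governs prediction itself, at every budget $0\le\delta<1$.

### 2.4 Help from a direction that is not learned

**Corollary 2.4.** *For the link (2), $0<a\le1/4$ and $\delta=0$,*

$$\mathcal R(b)=\begin{cases}4,&b<1+10a/3,\\3,&1+10a/3\le b<1+7a/2,\\0,&b\ge1+7a/2.\end{cases}$$

*In the middle range, $S_b=\operatorname{span}(e_2)$.*

The link $h_3$ alone has exponent $1+4a$ for these $a$ (Anonymous, 2027, Theorem 2.1).

*Proof.* The recurrence $zh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives

$$\mathbb E[f^2Z_1]=2\sqrt6,\qquad\mathbb E[f^2Z_2]=0,\qquad\mathbb E[f^2Z_1Z_2]=2\sqrt7.$$

Take $O=I$ and $\tau=(2a/3,4a/3)$. For $m=1$, the smallest entry in (4) is $1+10a/3$, from $h_3(z_2)$. For $m=2$, only $\alpha=(0,1)$ could give less, and its coefficient vanishes. For $m\ge3$, every entry is at least $1+14a/3$. This profile has height $1+10a/3$ and $V=4$. The profile $\tau=(a/2,0)$ has smallest entry $1+7a/2$ for $m=1$, and no smaller entry for $m\ge2$. It has $V=3$.

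For an arbitrary profile, put $t_l=\max\{\tau_i:\langle e_l,O_i\rangle\ne0\}$. The degree-one part of $f^2$ and the degree-five and degree-three parts of $f$ give

$$t_1>0\ \Rightarrow\ \beta\le1+\min\{4a-t_1,\ 2a+3t_1\},\qquad t_2>0\ \Rightarrow\ \beta\le1+2a+t_2.$$

Thus $\beta>1+7a/2$ forces $t_1=0$. Now suppose $\beta>1+10a/3$ and $t_2>0$. Then $t_1<2a/3$ and $t_2>4a/3$, so the basis is $(e_1,e_2)$ up to order and signs. The coefficient of $Z_1Z_2$ in $f^2$ gives $\beta\le1+4a+t_1-t_2<1+10a/3$, a contradiction. □

## 3 Scope

The lower bound concerns the class (3). Reading it as a running-time bound relies on the usual low-degree heuristic, and we do not show that our algorithm belongs to (3). For unbounded links with $\delta\ge2a/(p+1)$, we prove only the upper bound. The risk at a jump is not determined. The constants, including the exponent of the polynomial cost, depend on $f,a,b,\delta$ and $\varepsilon$.

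## A Lower bound

Tensor norms are Hilbert–Schmidt norms. Predictors and targets take values in the Hilbert space of square-integrable functions of the query. Constants $C$ depend only on fixed parameters.

### A.1 Two planted signals

**Lemma A.1.** *Let $v$ be a bounded random vector in a Euclidean space. Let $t$ be a jointly distributed Hilbert-valued target with $\mathbb Et=0$ and $\|t\|\le B$. With $v'$ an independent copy of $v$, put*

$$\Delta=\sum_{k=1}^L\mathbb E|\langle v,v'\rangle|^k/k!.$$

*For independent standard Gaussian $G$, every polynomial $F$ of degree at most $L$ satisfies $\mathbb E\|F(v+G)-t\|^2\ge\mathbb E\|t\|^2-4B^2\Delta$.*

*Proof.* Let $\phi(x)=\mathbb EF(x+G)$. The Hermite expansion about $x$ gives

$$n(x)^2:=\mathbb E\|F(x+G)\|^2=\sum_{k=0}^L\|\nabla^k\phi(x)\|^2/k!. \tag{7}$$

Expand $\phi(v+v')$ about $v$ and average over $v'$. Since $\|\mathbb Ev^{\otimes k}\|^2=\mathbb E\langle v,v'\rangle^k$, Cauchy–Schwarz gives

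$$\|\mathbb E_{v'}\phi(v+v')-\phi(v)\|\le n(v)\sqrt\Delta.$$

Now expand about $v'$, pair with $t$, and average over $(v,t)$. The constant term vanishes. Also $\|\mathbb E[t\otimes v^{\otimes k}]\|^2=\mathbb E[\langle t,t'\rangle\langle v,v'\rangle^k]$, so

$$|\mathbb E_{v,t}\langle t,\phi(v+v')\rangle|\le Bn(v')\sqrt\Delta.$$

Together these give $\mathbb E\langle t,F\rangle\le2B\sqrt\Delta\,(\mathbb E\|F\|^2)^{1/2}$. Complete the square. □

### A.2 Removing the linear signal

Let $A\subseteq[r]$. Let $u_i$, $i\in A$, be independent and uniform on the unit sphere of $\mathbb R^d$, where $d=\lfloor D/r\rfloor$. For finitely many nonzero $\alpha\in\mathbb N^A$, observe

$$T_\alpha=\sqrt{\gamma_\alpha}\bigotimes_{i\in A}u_i^{\otimes\alpha_i}+G_\alpha, \tag{8}$$

with independent standard Gaussian tensors $G_\alpha$. Put $\xi(x)=\sum_\alpha\gamma_\alpha x^\alpha$. Two signals have inner product $\xi((\langle u_i,u_i'\rangle)_i)$.

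**Proposition A.2.** *Fix $\eta,C_0>0$ and summable weights $w_\alpha\ge0$. Suppose $D^{-1/2}\le\bar q_i=o(1)$, $\xi(\mathbf 1)\le D^{C_0}$, and, for all $i,l\in A$,*

$$\partial_i\xi(2\bar q)\le D^{1-\eta}\bar q_i,\qquad\partial_i\partial_l\xi(2\bar q)\le D^{1-\eta},\qquad L\log D=o(D\bar q_i^{\,2}). \tag{9}$$

*Let the target satisfy $\langle t(u),t(u')\rangle=\sum_\alpha w_\alpha\prod_i\langle u_i,u_i'\rangle^{\alpha_i}$. Then every polynomial of degree at most $L$ in (8) has mean squared error at least $\sum_{\alpha\ne0}w_\alpha-o(1)$.*

*Proof.* We reveal information in rounds $k=0,1,\dots$. Round $k$ starts with known subspaces $W_i^k\subseteq\mathbb R^d$ and known projections $P_{W_i^k}u_i$, where $W_i^0=\{0\}$. Let $q_i^k$ be the squared norm of this projection and $u_i^\perp$ the residual. Let $\mathcal V^k$ be the span of the product tensors with at most one leg outside the corresponding subspace $W_i^k$, and put $\mathcal V^{-1}=\{0\}$.

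**The invariant.** At the start of round $k$, the projection of the data onto $\mathcal V^{k-1}$ has been revealed. Given everything revealed:

- the residuals are independent and uniform on spheres in $(W_i^k)^\perp$;
- the noise orthogonal to $\mathcal V^{k-1}$ is standard Gaussian and independent of the residuals.

Round $k$ reveals the data on $\mathcal V^k$. For two possible values of the residuals, put $\rho_i=\langle u_i^\perp,u_i'^\perp\rangle$. Their signals, projected onto $\mathcal V^k$, have inner product $\xi(q^k)+\nabla\xi(q^k)\cdot\rho$. Projected onto $\mathcal V^{k-1}$, their inner product is a constant plus $\nabla\xi(q^{k-1})\cdot\rho$, where we set $\nabla\xi(q^{-1})=0$.

The newly revealed signal is therefore affine in the residuals, with inner product a constant plus $g^k\cdot\rho$, where

$$g^k=\nabla\xi(q^k)-\nabla\xi(q^{k-1})\ge0.$$

Its likelihood is proportional to $\exp\sum_i\sqrt{g_i^k}\langle y_i,u_i^\perp\rangle$. Here $y_i$ equals $\sqrt{g_i^k}\,u_i^\perp$ plus a standard Gaussian vector in $(W_i^k)^\perp$; if $g_i^k=0$, draw $y_i$ independently. Set $W_i^{k+1}=W_i^k+\operatorname{span}(y_i)$ and reveal $\langle y_i,u_i\rangle$. The likelihood is constant on the remaining subspheres, so the invariant is preserved.

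**Contraction.** Put $\epsilon=D^{-\eta}$. With probability $1-O(1/D)$ in each round, the following holds for all $i$:

$$q_i^{k+1}-q_i^k=\frac{\langle y_i,u_i^\perp\rangle^2}{\|y_i\|^2}\le\frac{C(g_i^k+\log D)}D.$$

Summing gives $q_i^{k+1}\le C(\partial_i\xi(q^k)+(k+1)\log D)/D$. By induction and the first condition in (9), $q^k\le\bar q$ for any fixed number of rounds. The second condition gives

$$\|g^{k+1}\|_\infty\le C\epsilon(\|g^k\|_\infty+\log D).$$

Since $\|g^0\|_\infty\le D$, there is a fixed $k$ with $\|g^k\|_\infty\le C\epsilon\log D$. Stop at the start of that round.

**The remaining problem.** Given the revealed information, the estimator is a polynomial of degree at most $L$ in the unrevealed data. Subtract the known part of their signal, which has all legs in the $W_i^k$. The remaining signals have inner product

$$K=\xi(q^k+\rho)-\xi(q^k)-\nabla\xi(q^{k-1})\cdot\rho.$$

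They are projections of the original signals, so $|K|\le D^{C_0}$. When $|\rho_i|\le\bar q_i$ for all $i$, Taylor's theorem and (9) give $|K|\le C\epsilon(1+D\|\rho\|^2)$. For independent residuals, $\mathbb P(|\rho_i|>x)\le2e^{-Dx^2/(4r)}$. Hence

$$\Delta\le\mathbb E\big[e^{C\epsilon(1+D\|\rho\|^2)}-1\big]+2rLD^{C_0L}e^{-D\min_i\bar q_i^2/(4r)}=o(1).$$

The conditional variance of the target is $\sum_{\alpha\ne0}w_\alpha(1-\mathbb E(q^k+\rho)^\alpha)=\sum_{\alpha\ne0}w_\alpha-o(1)$. Apply Lemma A.1 to the conditionally centered target and average. □

### A.3 From samples to Gaussian tensors

Choose $r$ disjoint coordinate blocks of size $d$. For $i\in A$, let column $u_i$ of $U$ be uniform on the unit sphere of block $i$, independently. For $i\notin A$, fix a unit vector in block $i$. The columns are exactly orthonormal.

Consider any label density $p(y\mid z)$ with $p(y\mid z)\ge p_*(y)>0$ and $\mathbb E\int p(y\mid Z)^2/p_*(y)\,dy<\infty$. For $\alpha\in\mathbb N^A$, define

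$$\zeta_\alpha(z_{A^c},y)=\mathbb E_{Z_A}[h_\alpha(Z_A)\,p(y\mid Z_A,z_{A^c})],\qquad\lambda_\alpha^2=\mathbb E\int\frac{\zeta_\alpha(Z_{A^c},y)^2}{p_*(y)}\,dy.$$

We use one elementary fact. Under a product law on the labels, a square-integrable sum of functions of at most $L$ labels has no Hoeffding component of order above $L$. Indeed, its alternating sum over independent resamplings of any $L+1$ labels is identically zero. The conditional mean of that alternating sum is the sum of the components containing those labels.

**Lemma A.3.** *For any bounded target $t(U)$, the least prior-average risk over $\mathcal C_L$ is at least the infimum of the risks of degree-$L$ polynomials in (8). The infimum is over finite families of $\alpha$, with $\gamma_\alpha=N\lambda_\alpha^2$.*

*Proof.* Fix the seed, and let $F\in\mathcal C_L$ have finite average risk. Let $\mathcal H$ be the Hilbert space of functions $\nu(x,y)$ such that

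$$\int\nu(x,y)\,dy=0\ \text{ for almost every }x,\qquad\|\nu\|^2=\mathbb E\int\frac{\nu(X,y)^2}{p_*(y)}\,dy<\infty.$$

Write $p_U(x,y)=p(y\mid U^\top x)=\zeta_0+\nu_U$. The term $\zeta_0$ does not depend on the random columns. Hermite orthogonality gives

$$\langle\nu_U,\nu_{U'}\rangle=\sum_{\alpha\ne0}\lambda_\alpha^2\prod_{i\in A}\langle u_i,u_i'\rangle^{\alpha_i}. \tag{10}$$

Let $\phi(\nu)$ be the integral of $F$ against $N$ independent rows with Gaussian inputs and signed label density $\zeta_0+\nu$. For almost every $U$,

$$\phi(\nu_U+\nu)=\sum_{I\subseteq[N]}\mathbb E_U\Big[F\prod_{i\in I}\frac\nu{p_U}(X_i,Y_i)\Big].$$

These integrals converge because $\nu\mapsto\nu/p_U$ is a contraction from $\mathcal H$ into $L^2$ of one row. Given the whole design, the factors are independent and centered. Thus the terms with $|I|>L$ vanish, and $\phi$ is a polynomial of degree at most $L$.

Let $F_I$ be the Hoeffding components of $F$ with respect to the $N$ rows under $\mathbb P_U$. The term indexed by $I$ is a multilinear form on $\mathcal H$ of norm at most $\|F_I\|_{L^2}$. Cauchy–Schwarz over $I$ gives $\|\nabla^k\phi(\nu_U)\|^2\le k!^2\binom Nk\sum_{|I|=k}\|F_I\|_{L^2}^2$. Therefore

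$$\phi(\nu_U)=\mathbb E_UF,\qquad\sum_{k=0}^L\frac{\|\nabla^k\phi(\nu_U)\|^2}{k!\,N^k}\le\mathbb E_U\|F\|^2. \tag{11}$$

By (10), the vectors $\sqrt N\nu_U$ are isometric to the signals in (8), with all $\alpha$ included. Restrict $x\mapsto\phi(x/\sqrt N)$ to their closed span. Replace its monomials by the corresponding Hermite polynomials, so that it becomes the mean function of a Gaussian-model estimator. By (7) and (11), this estimator has the same mean as $F$ and no larger second moment, for almost every $U$. Its risk is thus no larger.

The coefficient tensors of this estimator have finite norm, and the signals have constant norm. Truncating to finitely many $\alpha$ therefore changes the risk by an arbitrarily small amount. □

### A.4 Unbounded links

Use the normalized labels $y_i=Y_i/s$ and the prior of Section A.3.

**Lemma A.4.** *Suppose $R\le D$, $L\ge1$ and $L\log D=o(R^2)$. Suppose $\widetilde f=f\mathbf 1\{\|z\|\le R\}$ satisfies $\|\widetilde f\|_\infty/s\le1/R$. For every $F\in\mathcal C_L$ of bounded average risk, there is $\widetilde F\in\mathcal C_L$ whose average risk, for the same target and with labels generated by $\widetilde f$, is larger by at most $o(1)$.*

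*Proof.* Fix the seed. Let $\mathcal E$ be the event that $\|U^\top X_i\|\le R$ for all $i$. Call the design good if $\mathbb P(\mathcal E^c\mid X)\le e^{-R^2/8}$. It is good with probability at least $1-e^{-R^2/8}$. On other designs put $\widetilde F=0$. On a good design, replace every label with $|y_i|>R$ by its fractional part, and apply $F$.

On a good design, the two experiments and predictors coincide when $\mathcal E$ holds and all $|y_i|\le R$. It remains to bound $\|\widetilde F\|^2$ elsewhere.

Fix a good design and any $U$. Optionally condition on $|y_i|>R$ for one $i$. The modified labels are independent. Each has density at most $CR$ times that of $\mathcal N(\mu,1)$, for every $|\mu|\le1/R$. Take any $U'$ satisfying $\mathcal E$, and expand $F$ in its Hoeffding components under the original label law for $U'$. There are at most $(N+1)^L$ components, each depending on at most $L$ labels. Hence the conditional mean of $\|\widetilde F\|^2$ is at most $(CRN)^L\,\mathbb E_{U'}[\|F\|^2\mid X]$.

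Averaging over such $U'$ bounds it by $2(CRN)^L\,\mathbb E[\|F\|^2\mid X]$. The exceptional events therefore contribute at most

$$2(CRN)^L\big(e^{-R^2/8}+Ne^{-R^2/3}\big)\,\mathbb E\|F\|^2=o(1).$$

The target is bounded, so its contribution on these events is also $o(1)$. □

### A.5 Proof of Theorem 2.2(a)

By Proposition 2.1, choose a profile with $\beta>b$ and $V=\mathcal R(b)$. Replacing $f$ by $f(O\,\cdot)$, assume $O=I$. Put $A=\{i:\tau_i>0\}$; there is nothing to prove if $A$ is empty.

Multiplying $\tau$ by $1-c'$ leaves the height at least $(1-c')\beta$. We may thus assume, for small fixed $\eta,c>0$, that

$$\beta\ge b+3\eta,\qquad\tau_i\le\theta-c.$$

Take $L=\lfloor D^{\delta+c}\rfloor$ and $\bar q_i=D^{-\tau_i}$. The last condition in (9) holds.

If $f$ is bounded, put $\widetilde f=f$. Otherwise take $R=D^{\delta/2+c}$, decreasing $c$ so that $(p+1)(\delta/2+c)<a$, and apply Lemma A.4. In both cases $M=\|\widetilde f\|_\infty/s$ is bounded. Let $\varphi$ be the standard Gaussian density. Lemma A.3 applies with $p_*(y)=\varphi(y)e^{-M|y|-M^2/2}$, and $\sum_\alpha\lambda_\alpha^2\le C$. The Hermite generating function gives

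$$\zeta_\alpha=\varphi(y)\sum_{m\ge1}\frac{h_m(y)}{\sqrt{m!}\,s^m}\,\mathbb E_{Z_A}[h_\alpha(Z_A)\widetilde f^{\,m}],\qquad\alpha\ne0. \tag{12}$$

Hypercontractivity gives $\|h_m\|_4^2\le3^m$, so $\int\varphi^2h_m^2/p_*\le C3^m$.

Let $m(\alpha)$ be the least $m$ for which $f^m$ has a nonzero Hermite coefficient with $A$-part $\alpha$. We claim that

$$\lambda_\alpha^2\le C\big(s^{-2m(\alpha)}+D^{-b-1}\big), \tag{13}$$

with the first term omitted if no such $m$ exists. For bounded $f$, this is the triangle inequality in (12). In the truncated case $M\le D^{-c}$, so the terms with $m>(b+1)/c$ have total squared norm $O(D^{-b-1})$. For the finitely many other $m$, the norm $\|\widetilde f^m-f^m\|_2$ is smaller than every power of $1/D$. This proves (13).

The bound on the height and (13) now give

$$\gamma_\alpha\bar q^{\,\alpha}\le D^{1-2\eta}\min_{i:\alpha_i>0}\bar q_i^{\,2}.$$

For any fixed $j_0$, the terms with $|\alpha|\le j_0$ therefore contribute at most $CD^{1-2\eta}\bar q_i$ to $\partial_i\xi(2\bar q)$, and at most $CD^{1-2\eta}$ to $\partial_i\partial_l\xi(2\bar q)$. The other terms contribute at most $CN\sup_{j>j_0}j^2(2\max_i\bar q_i)^{j-2}$, which is below $1/D$ for large fixed $j_0$. Thus (9) holds.

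For the prediction target, $w_\alpha$ is the sum of the squared Hermite coefficients of $f$ with $A$-part $\alpha$. So $\sum_{\alpha\ne0}w_\alpha=\mathcal R(b)$. Proposition A.2 bounds the prior-average risk below by $\mathcal R(b)-o(1)$, and hence also the worst-case risk. □

## B Prediction without the link

### B.1 Finding one direction of a noisy tensor

**Lemma B.1.** *Fix integers $j\ge2$ and $r\ge1$, and $\eta>0$. Put $t=\lceil2/\eta\rceil+1$ and let $1\le L\le D$. Let $T\in E^{\otimes j}$ be symmetric, where $E\subseteq\mathbb R^D$ has dimension at most $r$. Suppose we are given $\sigma>0$ and $2tL$ independent tensors $T+e$ with*

$$\mathbb E[e\otimes e]\preceq\sigma^2I,\qquad\|T\|^2\ge D^\eta\sigma^2(D/L)^{j/2}.$$

*A procedure of cost $D^{O(L)}$ returns a unit vector $v$ with $\|P_Ev\|^2\ge1/2$, with probability $1-D^{-\Omega(1)}$. The errors need not be centered.*

*Proof.* Add independent $\mathcal N(0,\sigma^2)$ noise to every entry. Regard each tensor as a map $(\mathbb R^D)^{\otimes(j-1)}\to\mathbb R^D$. For each of $2t$ groups of $L$ tensors, take their tensor product and compress it to symmetric tensors on both sides. This gives independent maps

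$$\Psi_i:\operatorname{Sym}^{(j-1)L}\mathbb R^D\to\operatorname{Sym}^L\mathbb R^D,\qquad\mathcal B=\Psi_1\Psi_2^\top\cdots\Psi_{2t-1}\Psi_{2t}^\top.$$

Let $\varrho$ be the partial trace of $\mathcal B\mathcal B^\top/\|\mathcal B\|^2$ onto one tensor factor. Return its top eigenvector.

For the analysis, scale to $\|T\|=1$, and put $\Lambda=D/L$ and $\epsilon=2D^{-\eta}$. Including the added noise, each error has second moment at most $\epsilon\Lambda^{-j/2}I$.

**The product is not too small.** Some unit $x\in E$ has $|\langle T,x^{\otimes j}\rangle|\ge c_{r,j}>0$, so the noiseless $\Psi$ has operator norm at least $c_{r,j}^L$. Hence there is a fixed unit $\psi$ for which the noiseless value of $\psi^\top\mathcal B\psi$ is at least $C^{-L}$.

For a standard Gaussian $g$, real $x$ and $y>0$, one has $\mathbb E|x+yg|^{-1/2}\le C(|x|+y)^{-1/2}$. For a fixed nonzero tensor $K$, apply this with $x=\langle K,T+e\rangle$ and $y=\sigma\|K\|$. Since $|\langle K,T\rangle|\le(|x|+y)(1+|\langle K,e\rangle|/y)$, each smoothed input $\widehat T$ satisfies

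$$\mathbb E|\langle K,\widehat T\rangle|^{-1/2}\le C|\langle K,T\rangle|^{-1/2}.$$

The scalar $\psi^\top\mathcal B\psi$ is linear in each input. Replacing the inputs by $T$ one at a time yields

$$\mathbb E\|\mathcal B\|^{-1/2}\le C^L. \tag{14}$$

**Few legs leave $E$.** Let $\Pi_n$ project onto symmetric tensors with exactly $n$ legs in $E^\perp$. In either symmetric power, its rank is at most $\binom{D+n}n\binom{jL+r}r\le C^L\Lambda^n$.

Let $\Phi$ be one $\Psi_i$ or its transpose, with $\ell$ input and $\ell'$ output legs per factor. Expand $\Phi$ according to which factors are errors. A term with $k$ errors contributes to $\Pi_{n'}\Phi\Pi_n$ only if $n\le\ell k$ and $n'\le\ell'k$. By independence, each of its matrix elements between fixed unit vectors has second moment at most $(\epsilon\Lambda^{-j/2})^k$. Sum over an output basis, and use the triangle inequality for the $2^L$ terms. For fixed $x$ in the range of $\Pi_n$, this gives

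$$\mathbb E\|\Pi_{n'}\Phi x\|^2\le C^L\Lambda^{n'}(\epsilon\Lambda^{-j/2})^{\max\{n/\ell,\,n'/\ell'\}}\|x\|^2.$$

Apply this twice, through an intermediate count $n''$. Put $k_1=\max\{n,n''/(j-1)\}$ and $k_2=\max\{n',n''/(j-1)\}$. Since $j\ge2$,

$$n''-\tfrac j2(k_1+k_2)\le(j-1)\min\{k_1,k_2\}-\tfrac j2(k_1+k_2)\le-\max\{k_1,k_2\}.$$

One pair $\Psi\Psi'^\top$ therefore has transition factor at most $C^L\Lambda^{n'}(\epsilon/\Lambda)^{\max\{n,n'\}}$.

Now sum over an input basis, and consider one sequence of counts $n_0,\dots,n_t$ with minimum $n_*$. Its contribution is at most

$$C^L\Lambda^{\sum_in_i}(\epsilon/\Lambda)^{\Sigma},\qquad\Sigma=\sum_{i=1}^t\max\{n_{i-1},n_i\}.$$

Fix an index attaining the minimum, and assign every other index to its neighboring edge toward that index. This shows $\sum_in_i\le\Sigma+n_*$. Also $\Sigma\ge n_t+(t-1)n_*$ and $\Lambda\epsilon^{t-1}\le1$. There are $(L+1)^t$ sequences ending at a given $n$, so

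$$\mathbb E\|\Pi_n\mathcal B\|^2\le C^L\epsilon^n. \tag{15}$$

Take $\bar n=\lceil L/(8r)\rceil$. By (14), (15) and Markov's inequality, with probability $1-D^{-\Omega(1)}$,

$$\|\mathcal B\|^2\ge\epsilon^{\bar n/4},\qquad\sum_{n\ge\bar n}\|\Pi_n\mathcal B\|^2\le\epsilon^{\bar n/2}.$$

Then $\operatorname{tr}(\varrho P_{E^\perp})=\sum_n(n/L)\|\Pi_n\mathcal B\|^2/\|\mathcal B\|^2\le1/(4r)$. The top eigenvalue of $\varrho$ is thus at least $1/(2r)$, and its eigenvector has $\|P_{E^\perp}v\|^2\le1/2$. □

### B.2 The algorithm

If $N\le Ds^2$, return zero. Otherwise put $\eta=1/J$ and $n=\lfloor N/\log^2D\rfloor$, and start with $W=\{0\}$.

Let $h_\kappa(P_Wx)$ denote the product Hermite polynomials in an orthonormal basis of $W$. Let $H_j^\perp(x)$ be the order-$j$ Hermite tensor on $W^\perp$, normalized so that $\mathbb E\langle K,H_j^\perp(X)\rangle^2=\|K\|^2$ for symmetric tensors $K$ on $W^\perp$. The statistics of a round are

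$$\mathrm{He}_m(Y/s)\,h_\kappa(P_WX)\,H_j^\perp(X),\qquad1\le m\le J,\quad j\ge1,\quad|\kappa|+j\le J, \tag{16}$$

where $\mathrm{He}_m=\sqrt{m!}\,h_m$. Perform $J^3$ rounds, each on fresh observations. Different statistics within a round may share observations.

1. Average every statistic with $j=1$ over $n$ observations.
2. For every statistic with $j\ge2$, run the procedure of Lemma B.1 $\lceil\log_2D\rceil$ times. Each run uses fresh averages of $n'=\lfloor n/L\rfloor$ observations, with $\sigma^2=(\log D)/n'$. Before each run, project every tensor leg off $W$ and off the vectors already found for that statistic.
3. Add all vectors from Steps 1 and 2 to $W$.

Finally, return $\sum_{|\kappa|\le J}\widehat c_\kappa h_\kappa(P_Wx)$, where $\widehat c_\kappa$ averages $Yh_\kappa(P_WX)$ over $n$ fresh observations.

This uses $O(n\log D)\le N$ observations. A round adds at most $C(1+\dim W)^J\log D$ vectors, so $\dim W$ stays polylogarithmic in $D$. The total cost is $D^{O(L)}$.

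### B.3 Progress in one round

Assume $b>1+2a$. Let $Q=U^\top P_WU=O\operatorname{diag}(q)O^\top$. The columns of $UO$ have the form

$$u_i=\sqrt{q_i}\,w_i+\sqrt{1-q_i}\,\bar u_i.$$

The $w_i\in W$ are orthonormal, as are the $\bar u_i\in W^\perp$; vectors with a zero coefficient are omitted. For $0\ne\gamma\le\alpha$, put

$$\Gamma_{m,\alpha,\gamma}=Ns^{-2m}c_{m,\alpha}(O)^2\,q^{\alpha-\gamma}(1-q)^\gamma,\qquad q_0=\sqrt{L/D}.$$

Call $W$ *stalled* if, for all $m\le J$, $|\alpha|\le J$ and $0\ne\gamma\le\alpha$,

$$\Gamma_{m,\alpha,\gamma}\le\begin{cases}D^{1+4\eta}(q_i+q_0),&\gamma=e_i,\\D^{1+4\eta}q_0^{\,2-|\gamma|},&|\gamma|\ge2.\end{cases} \tag{17}$$

Define the potential

$$\mathcal P(W)=\log\det(Q+q_0I)-\log\det(I-Q+N^{-3}I).$$

Both terms are nondecreasing in $W$. Their total range is at most $r(2+3b)\log D$.

**Lemma B.2.** *Let $J>r$ be fixed. If $W$ is not stalled, a round raises $\mathcal P$ by at least $(\log D)/(2J^2)$ with probability $1-o(1)$, uniformly in $U$ and in the preceding rounds.*

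*Proof.* We have $\mathbb E[\mathrm{He}_m(Y/s)\mid X]=s^{-m}f(U^\top X)^m$. The Hermite addition formula gives

$$\mathbb E\big[\mathrm{He}_m(Y/s)\,h_{\alpha-\gamma}((w_i\cdot X)_i)\,h_\gamma((\bar u_i\cdot X)_i)\big]^2=\binom\alpha\gamma\frac{\Gamma_{m,\alpha,\gamma}}N. \tag{18}$$

The polynomial $h_{\alpha-\gamma}((w_i\cdot X)_i)$ is a unit-norm combination of the $h_\kappa(P_WX)$. Cauchy–Schwarz and hypercontractivity bound the covariance of the corresponding combination of the statistics (16) by $CI$. The same bound holds for each individual statistic.

Let $E=\operatorname{span}\{\bar u_i:1-q_i\ge N^{-2}\}$. By (18), each mean tensor lies within $C/N$ of $E^{\otimes j}$. We count this remainder as error. An inequality in (17) can fail only if all legs of $\gamma$ lie in $E$.

We will use the following observation. Suppose $W'\supseteq W$, and some unit $e\in E$ has $\operatorname{dist}(e,W')^2\le\chi$. Then

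$$\mathcal P(W')-\mathcal P(W)\ge-\log(\chi+1/N). \tag{19}$$

To see this, write $e=P_{W^\perp}Ux$ with $\|x\|\le N$. The quadratic form of $I-Q+N^{-3}I$ at $x$ falls from at least $1$ to at most $\chi+1/N$. The matrix decreases in the semidefinite order, so its determinant falls by at least the same factor.

**A violation with $\gamma=e_i$.** Write $\Gamma$ for the violating value. By (18), the vectors from Step 1 span a vector $v=\mu+z$, where $\mu\in E$ and $\langle\mu,\bar u_i\rangle^2\ge\Gamma$. The second moment of $z$ is at most a polylogarithmic multiple of $I$. With probability $1-o(1)$, we have $\|z\|^2\le D^{1+\eta}$ and $\langle z,\bar u_i\rangle^2\le\Gamma/4$.

If $\|\mu\|^2\ge D^{1+2\eta}$, apply (19) with $e=\mu/\|\mu\|$ and $\chi=D^{-\eta}$. Otherwise $\Gamma\le D^{1+2\eta}$, which forces $q_i\le D^{-2\eta}$. Then

$$\frac{\langle u_i,v\rangle^2}{\|v\|^2}\ge\frac{\Gamma}{32D^{1+2\eta}}\ge\frac{D^{2\eta}}{32}(q_i+q_0).$$

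Adding $v$ changes $Q$ by a rank-one matrix and multiplies $\det(Q+q_0I)$ by at least $D^{2\eta}/32$.

**A violation with $|\gamma|=j\ge2$.** There are polylogarithmically many $\kappa$, and $Dq_0^{2-j}=L(D/L)^{j/2}$. By (18), some statistic therefore has signal $T\in E^{\otimes j}$ with

$$\|T\|^2\ge D^{3\eta}\sigma^2(D/L)^{j/2}.$$

Let $P$ project off $W$ and the vectors already found for this statistic. Let $M$ be the compression of $P$ to $E$. While $\lambda_{\min}(M)\ge D^{-\eta/J}$, we have $\|P^{\otimes j}T\|^2\ge D^{-\eta}\|T\|^2$. Lemma B.1 then applies with the subspace $PE$.

Its output $v$ satisfies $\|P_{PE}v\|^2\ge1/2$, and so does $Pv/\|Pv\|$. Removing that vector multiplies $\det M$ by at most $1/2$. This cannot continue through all $\lceil\log_2D\rceil$ runs with $\lambda_{\min}(M)\ge D^{-\eta/J}$ at the end, because $D^{-r\eta/J}>1/D$. Hence (19) applies with $\chi=D^{-\eta/J}=D^{-1/J^2}$. □

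For $J>2r(2+3b)$, the range of $\mathcal P$ shows that the algorithm visits a stalled subspace with probability $1-o(1)$.

### B.4 Stalled subspaces and expected risk

The squared distance from the target to the polynomials of degree at most $J$ on $W$ is

$$\operatorname{err}_J(W)=\|f\|_2^2-\sum_{|\alpha|\le J}c_{1,\alpha}(O)^2q^\alpha.$$

**Lemma B.3.** *Let $b>1+2a$ and $\varepsilon>0$. For all sufficiently large $J$ and $D$, every stalled $W$ has $\operatorname{err}_J(W)\le\mathcal R(b-)+\varepsilon/2$.*

*Proof.* Otherwise, take a sequence of counterexamples with $J,D\to\infty$. Along a subsequence, the eigenbases converge to some $O$, and $\min\{\theta,-\log_Dq_i\}$ converges to some $\tau_i$.

We first show that $\beta(O,\tau)\ge b$. Fix $(m,\alpha)$ with $c_{m,\alpha}(O)\ne0$ and $\langle\alpha,\tau\rangle>0$. This coefficient stays bounded away from zero along the sequence.

Suppose $\alpha$ has at least two legs with $\tau_i=\theta$, and let $\gamma$ consist of all those legs. Taking exponents in (17) gives

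$$b-2ma-\langle\alpha-\gamma,\tau\rangle\le1+(|\gamma|-2)\theta.$$

In the remaining case, let $\gamma=e_i$, where $i$ maximizes $\tau_i$ on the support of $\alpha$. Every leg $l$ of $\alpha-\gamma$ then has $q_l=D^{-\tau_l+o(1)}$, and (17) gives

$$b-2ma-\langle\alpha,\tau\rangle+\tau_i\le1-\tau_i.$$

In both cases the entry of (4) is at least $b$. Consequently $V(S(O,\tau))\le\mathcal R(b-)$.

Next take $\alpha\ne0$ with $c_{1,\alpha}(O)\ne0$ and $\langle\alpha,\tau\rangle=0$. For each $i$ in its support, (17) gives $D^{b-2a-o(1)}(1-q_i)\le D^{1+o(1)}$. Since $b>1+2a$, we get $q_i\to1$. Fatou's lemma now yields

$$\limsup\operatorname{err}_J(W)\le\|f\|_2^2-\sum_{\langle\alpha,\tau\rangle=0}c_{1,\alpha}(O)^2=V(S(O,\tau)),$$

a contradiction. □

*Proof of Theorem 2.2(b).* Suppose $b\le1+2a$. The profile $\tau=t\mathbf 1$ has height at least $1+2a-t$, so $\mathcal R(b-)=\|f\|_2^2$. This is the risk of the zero output.

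Suppose $b>1+2a$. With probability $1-o(1)$, the final $W$ contains a stalled subspace, and Lemma B.3 bounds its approximation error. On every other outcome, that error is at most $\|f\|_2^2$. Given $W$, the final coefficient estimates are unbiased, with total variance at most $C(1+\dim W)^Js^2/n=o(1)$. All bounds are uniform in $U$. □

## C The staircase

*Proof of Proposition 2.1.* It suffices to show that the known subspaces of the profiles of height greater than $b$ are closed under intersection. The family is nonempty because it contains $\tau=0$, and it shrinks as $b$ grows.

Let $C_{m,j}$ be the order-$j$ Hermite coefficient tensor of $f^m$. For a positive semidefinite $r\times r$ matrix $H$, put

$$\mathcal E_{m,j}(H)=\big\langle C_{m,j},\big(H\otimes((I+H)^{-1})^{\otimes(j-1)}\big)C_{m,j}\big\rangle.$$

Inversion reverses the semidefinite order, so $\mathcal E_{m,j}(H'+H'')\le\mathcal E_{m,j}(H')+\mathcal E_{m,j}(H'')$. If $H=O\operatorname{diag}(x)O^\top$, then

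$$\mathcal E_{m,j}(H)=\sum_{|\alpha|=j}c_{m,\alpha}(O)^2(1+x)^{-\alpha}\sum_i\frac{\alpha_i}j\,x_i(1+x_i). \tag{20}$$

Associate $H_D=O\operatorname{diag}(D^{\tau_i}-1)O^\top$ with a profile. By (20), height at least $b'$ implies $\mathcal E_{m,j}(H_D)=O(D^{1+2ma-b'})$ for every $m$ and $j$.

Take two profiles of height at least $b'>b$, with known subspaces $S'$ and $S''$. The sum of their matrices obeys the same bounds. Its kernel is $S'\cap S''$, and its nonzero eigenvalues lie between $D^c$ and $2D^\theta$ for some $c>0$. Along a subsequence, its eigenbasis converges to some $O$, and its eigenvalues satisfy $\log_D(1+x_i)\to\tau_i$.

Then $S(O,\tau)=S'\cap S''$. Applying (20) to each nonzero $c_{m,\alpha}(O)$ with $\langle\alpha,\tau\rangle>0$ shows that $\beta(O,\tau)\ge b'$. □
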